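# Online Strategic Classification with Private Costs and Partial Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online strategic classification when each agent has his own unobserved manipulation cost and labels are revealed only for admitted agents. Labels may depend arbitrarily on features and costs. Under mild density and tail bounds, we determine the minimax regret against the best linear classifier, up to logarithmic factors, in every fixed dimension $d\ge2$. It is $T^{(d+3)/(d+5)}$ for a principal who announces linear classifiers, and $T^{\min\{(d+3)/(d+5),\,4/5\}}$ for one who may announce any classifier. Linear classifiers therefore suffer a curse of dimensionality, and an arbitrarily small departure from linearity removes it. A tiny bonus for reports that lie on a grid makes agents reveal information about how far they moved, and this yields regret $\tilde O(d^{1/5}T^{4/5})$. The lower bounds hold even for a known halfspace with random classification noise.

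## 1 Introduction

A lender who publishes an approval rule invites applicants to dress up their files. Some can do so cheaply and others cannot, and the lender does not know who is who. The lender also learns whether an applicant repays only by approving the loan. The resulting data have an awkward structure. Rejected applicants report truthfully but carry no label. Marginal approved applicants carry a label but have hidden their true features.

Zhao, Mao and Liang [2025] show that $\tilde O(\sqrt T)$ regret is attainable from such data under two conditions. Labels must follow a halfspace with Massart noise, and all agents must share one manipulation cost that the principal knows. They leave the removal of both conditions open. The second is central to their approach. With a common known cost, raising the threshold cancels manipulation exactly, so it suffices to learn the relationship between features and labels.

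We remove both conditions. With private costs, the best classifier depends on the joint law of features, labels and costs. To evaluate one classifier from responses to another, the principal needs to know how far the admitted agents moved. A linear classifier pools all agents on a segment perpendicular to its boundary, which erases exactly this information.

Our main result gives the minimax regret, up to logarithmic factors, for each fixed $d$.

| Announced classifiers | $2\le d\le5$ | $d\ge6$ |
|---|---|---|
| Linear | $T^{(d+3)/(d+5)}$ | $T^{(d+3)/(d+5)}$ |
| Arbitrary | $T^{(d+3)/(d+5)}$ | $T^{4/5}$ |

The result has three components. First, we introduce *corrugated classifiers*, which are arbitrarily close to halfspaces but take a one-bit measurement of the distance an agent moves. Combined with importance weights defined on a quantile scale, they give regret $\tilde O(d^{1/5}T^{4/5})$. Second, we give an algorithm with the optimal rate among those that announce only linear classifiers. It shares data between nearby directions by polynomial interpolation. Third, we prove matching lower bounds, one of which covers all closed acceptance sets. As a consequence, reaching a certain inverse-polynomial average regret takes more than $2^d$ cycles with linear classifiers and polynomially many with corrugated ones.

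### 1.1 Related Literature

**Strategic Classification** The problem goes back to Hardt et al. [2016]. Online linear versions in which rejected agents' labels are available include Dong et al. [2018], Chen et al. [2020], Ahmadi et al. [2021] and Balcan and Beyhaghi [2025]. The last two also consider a common cost that is unknown. Shao et al. [2023] study private manipulation radii, in a realizable setting where all labels are observed. Both they and Hutton et al. [2026] separate proper from improper learning for specially constructed finite classes. Our separation is for Euclidean halfspaces and arbitrarily small perturbations of them. Trachtenberg and Rosenfeld [2025] observe that strategic behavior obscures rapid variation in a decision boundary. We use the fact that such variation remains visible in the reports.

**Partial Feedback** Besides Zhao et al. [2025], the closest work is Harris et al. [2023], which assumes a known common budget and linear rewards. They obtain $\tilde O(\sqrt T)$ regret for stochastic agents and $\tilde O(T^{(d+1)/(d+2)})$ for adversarial ones, and they raise the possibility that nonlinear policies improve the dependence on $d$. Neither paper covers private costs. In our setting, treating halfspaces as arms of a Lipschitz bandit [Kleinberg et al., 2008] gives $\tilde O(T^{(d+1)/(d+2)})$, which we improve for every $d\ge2$.

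**Bandit Estimation** We use several standard ideas:

- learning with expert advice under bandit feedback [Auer et al., 2002];
- polynomial substitutes for the exponential function [Cesa-Bianchi et al., 2007; Catoni, 2012];
- kernel-smoothed importance weights [Krishnamurthy et al., 2020];
- optimistic shrinkage of loss estimates [Kocák et al., 2014];
- least-squares and local polynomial estimation [Dani et al., 2007; Stone, 1980].

Our one-bit measurement resembles current status data [Groeneboom and Wellner, 1992]. The lower bound uses a classical property of parallel sets [Kneser, 1951; Hug et al., 2004], which we reprove in the form needed.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb S$ for the unit sphere of $\mathbb R^d$, $\mathbb B(R)$ for the centered ball of radius $R$, and $\mathbb I(\cdot)$ for an indicator. Throughout, $d\ge2$, $T\ge3$ and $d_*=\min\{d,5\}$. Constants $C$ are absolute, and $c_d,C_d$ depend only on $d$. In formal statements, $\tilde O$ and $\tilde\Theta$ hide constants and powers of $\ln T$ that may depend on $d$ and on the parameters of Assumption 1.

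## 2 Problem Setup

In each cycle $t\le T$ the principal announces a classifier, which we identify with its closed acceptance set $A_t\subseteq\mathbb R^d$. She may randomize, in which case the agent sees the realized set. An agent then arrives with features $x_t$, label $y_t\in\{\pm1\}$ and private maximum manipulation distance $\gamma_t$. He reports $r_t$ and is admitted if $r_t\in A_t$. The principal sees $r_t$, and she sees $y_t$ only upon admission.

**Distributional Assumptions** Agents are independent copies of a triple $(x,y,\gamma)$ whose law, the *population*, is unknown.

**Assumption 1.** *For known constants $\Gamma,U,Q>0$ and every $w\in\mathbb S$:*

1. *$0<\gamma\le\Gamma$ almost surely;*
2. *$\langle w,x\rangle+\gamma$ has a density bounded by $U$;*
3. *$\mathbb P(|\langle w,x\rangle|\ge t)\le e^{1-Qt}$ for all $t>0$.*

Nothing is assumed about $y$. For constant $\gamma$, conditions 2 and 3 are part of Assumption 2 of Zhao et al. [2025].

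**Agent Feature Manipulation** An agent gains $+1$ from admission and $-1$ from rejection, and pays $2\|x-r\|/\gamma$ to report $r$. He therefore reports a nearest point of $A$ if $\operatorname{dist}(x,A)\le\gamma$, and reports $x$ otherwise.

For $\theta=(w_\theta,b_\theta)\in\mathbb S\times\mathbb R$, define the halfspace and the agent's *shortfall* by

$$H_\theta=\{r:\langle w_\theta,r\rangle\ge b_\theta\},\qquad s_\theta(x)=b_\theta-\langle w_\theta,x\rangle .$$

Under $H_\theta$, an agent with shortfall $s$ is admitted exactly when $s\le\gamma$. He reports $x+sw_\theta$ if $0<s\le\gamma$, and $x$ otherwise.

**The Clairvoyant Benchmark** Let $\operatorname{Err}(A)$ be the probability that the decision under $A$ differs from $y$, and let $\operatorname{Err}^\star=\inf_\theta\operatorname{Err}(H_\theta)$. We use the shifted loss

$$\ell(s)=\mathbb I(s>\gamma)+2\,\mathbb I(s\le\gamma,\ y=-1).$$

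It can be evaluated at the announced halfspace despite partial feedback, and

$$\mathbb E\,\ell(s_\theta(x))=\operatorname{Err}(H_\theta)+\mathbb P(y=-1).\tag{1}$$

Put $R=(1+\ln T)/Q$ and $n=d\ln\big(T(2+U\Gamma+U/Q)\big)$.

**Lemma 1.** *There is a finite set $\Theta\subset\mathbb S\times[-R,R+\Gamma]$ with $\ln|\Theta|\le Cn$ such that $\min_{\theta\in\Theta}\operatorname{Err}(H_\theta)\le\operatorname{Err}^\star+6/T$ for every population satisfying Assumption 1.*

**Principal's Regret** The expected Stackelberg regret is

$$\operatorname{Reg}(T)=\sum_{t=1}^T\mathbb E\operatorname{Err}(A_t)-T\operatorname{Err}^\star .$$

A policy is *linear* if every $A_t$ is a halfspace.

## 3 The Algorithm

### 3.1 Overview of the Algorithm

The main algorithm maintains a distribution $q$ on $\Theta$. In each cycle, a sub-algorithm announces a perturbation of a halfspace drawn from $q$. From the single response, it estimates the loss of every $\theta\in\Theta$.

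> **Algorithm 1: Main Algorithm** (step size $\alpha$)
>
> Start with $q$ uniform on $\Theta$. In each cycle:
> 1. Run Algorithm 2 or 3 with input $q$, obtaining $(\hat\ell_\theta)_{\theta\in\Theta}$.
> 2. Multiply each $q_\theta$ by $1-\alpha\hat\ell_\theta+\alpha^2\hat\ell_\theta^2$ and normalize.

The multiplier is always positive, so $q$ keeps full support.

**Definition 1.** A sub-algorithm is *$(\alpha,\beta)$-accurate* if, for each population, there is a number $c_0$ such that for every $q$ of full support, its announced set $A$ and its estimates satisfy

$$\mathbb E\big[\hat\ell_\theta+\alpha\hat\ell_\theta^2\,\mathbb I(\alpha\hat\ell_\theta<-1)\big]\le\operatorname{Err}(H_\theta)+c_0+\beta\quad\text{for all }\theta\in\Theta,\tag{2}$$

$$\sum_\theta q_\theta\,\mathbb E\big[\hat\ell_\theta-\alpha\hat\ell_\theta^2\big]\ge\mathbb E\operatorname{Err}(A)+c_0-\beta.\tag{3}$$

**Proposition 1.** *With an $(\alpha,\beta)$-accurate sub-algorithm, Algorithm 1 satisfies $\operatorname{Reg}(T)\le\alpha^{-1}\ln|\Theta|+2\beta T+6$.*

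### 3.2 Corrugated Classifiers

Fix $w\in\mathbb S$, a threshold $c$, a unit vector $v\perp w$ and a bonus $\delta>0$. Let $\mathcal Z$ be a uniformly random translate of the grid $4\sqrt{\delta\Gamma}\,\mathbb Z$. The corrugated classifier is

$$A=\{r:\langle w,r\rangle\ge c\}\ \cup\ \{r:\langle w,r\rangle\ge c-\delta,\ \langle v,r\rangle\in\mathcal Z\}.\tag{4}$$

It lowers the bar by $\delta$ for agents who report a round number in one direction. A sideways step lengthens a long move less than a short one. Whether an agent takes the bonus therefore depends on his shortfall.

**Lemma 2.** *Fix an agent whose shortfall $s=c-\langle w,x\rangle$ lies in $(\delta,\gamma]$, and let*

$$S=\frac{\operatorname{dist}(\langle v,x\rangle,\mathcal Z)^2+\delta^2}{2\delta}.$$

*Then $S$ has a density $f$, the same for all agents, with $f\ge1/(4\Gamma)$ on its support $[\delta/2,\,2\Gamma+\delta/2]$. Almost surely, $\langle w,r\rangle=c$ if and only if $S>s$. In that case $r=x+sw$, so $S$ can be computed from $r$. Hence every Lipschitz function $\phi$ that vanishes on $[2\Gamma,\infty)$ satisfies*

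$$\mathbb E\Big[-\frac{\phi'(S)}{f(S)}\,\mathbb I(\langle w,r\rangle=c)\Big]=\phi(s).\tag{5}$$

The principal can thus estimate functions of the hidden shortfall without bias. The variance stays bounded as $\delta\to0$.

### 3.3 Quantile Weights

Formula (5) evaluates $\phi'$ at a point other than the agent's true position. Ordinary inverse-propensity weights can be very large at such a point. We construct weights whose mean square over $\theta\sim q$ is bounded at every point.

Fix $\varepsilon\in(0,1]$, and let $h=\varepsilon/U$ and $k(u)=e^{-|u|/h}/(2h)$. Define

$$p(x,s)=\sum_\theta q_\theta\, k(s-s_\theta(x)),\qquad F(x,s)=\int_{-\infty}^sp(x,u)\,du,\qquad\Lambda(x,s)=\varepsilon+h\,p(x,s).$$

Write $F_\theta(x)$ and $\Lambda_\theta(x)$ for the values at $s=s_\theta(x)$. Let $K(u)=16\min\{u,\frac12-u\}_+$, which is a probability density on $[0,\frac12]$. The weights are

$$W_\theta^\pm(x,s)=\frac1{\Lambda_\theta(x)}\,K\!\left(\pm\frac{F(x,s)-F_\theta(x)}{\Lambda_\theta(x)}\right).$$

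> **Algorithm 2: Corrugated Exploration**
>
> Draw $j\sim q$ and $\xi\sim k$. Announce (4) with $w=w_j$ and $c=b_j+\xi$. On report $r$, set for each $\theta$:
> 1. If the agent is rejected, $\hat\ell_\theta=W_\theta^-(r,\,c-\langle w,r\rangle)$.
> 2. If $\langle w,r\rangle>c$ and $y=-1$, $\hat\ell_\theta=2W_\theta^+(r,\,c-\langle w,r\rangle)$.
> 3. If $\langle w,r\rangle=c$ and $y=-1$, $\hat\ell_\theta=-2\phi_\theta'(S)/f(S)$, where $\phi_\theta(u)=\min\{1,(2-u/\Gamma)_+\}\,W_\theta^+(r-uw,u)$.
> 4. Otherwise, $\hat\ell_\theta=0$.

A derivative that does not exist is read as zero.

**Proposition 2.** *Let $B=832(1+\Gamma/h)$. For every $0<\delta\le\varepsilon^2h/(2B)$, Algorithm 2 is $(\varepsilon^2/B^2,\,43\varepsilon)$-accurate.*

### 3.4 Linear Classifiers: Local Polynomial Weights

Without corrugation, the report $r=x+sw_j$ hides $s$. However,

$$s_\theta(x)-s=s_\theta(r)-s\,(1-\langle w_\theta,w_j\rangle).$$

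The unknown last term is $O(h)$ when the two directions are within $\sqrt h$ of each other. This suggests sharing data among such directions. The difficulty is that the weights must sum correctly for every value of the unknown $s$. We achieve this by making them reproduce polynomials in the direction.

In this subsection, set

$$h=T^{-2/(d+5)},\qquad k(u)=\frac1{\pi h\cosh(u/h)},\qquad L=2R+\Gamma+\ln T,\qquad m=\lceil2\log_2T\rceil .$$

Partition $\Theta$ by direction into $M\le C_d(L/h)^{(d-1)/2}$ groups so that $1-\langle w_i,w_j\rangle\le h/(8L)$ within each group. Let $\Phi_j\in\mathbb R^D$, where $D=\binom{m+d}{d}$, list the monomials of degree at most $m$ in $w_j$. Put $\lambda=h/M$ and $k_j(r)=k(\langle w_j,r\rangle-b_j)$. For $\theta$ and $j$ in the same group $\mathcal G$, define

$$G_\theta(r)=\sum_{i\in\mathcal G}q_ik_i(r)\Phi_i\Phi_i^\top+\lambda\Phi_\theta\Phi_\theta^\top,\qquad W_{\theta j}(r)=k_\theta(r)\,\Phi_j^\top G_\theta(r)^{-1}\Phi_\theta .$$

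Inverses are taken on the span of $\{\Phi_i:i\in\mathcal G\}$. Across different groups, set $W_{\theta j}=0$.

> **Algorithm 3: Linear Exploration**
>
> 1. Draw $j\sim q$ and $\xi\sim k$, and announce $H_{(w_j,\,b_j+\xi)}$. Let $s=s_j(x)+\xi$.
> 2. Let $\bar r$ be the projection of the report onto the announced hyperplane.
> 3. Set $\hat\ell_\theta=(1+\ell(s))\,\mathbb I(|s|\le L)\,W_{\theta j}(\bar r)$.

The indicator is observable. Either the report lies on the hyperplane, in which case $0\le s\le\Gamma\le L$, or the report equals $x$.

**Proposition 3.** *Algorithm 3 is $(\alpha,\beta)$-accurate with $\alpha=h^2/(42DM)$ and $\beta=\tilde O(h)$.*

## 4 Regret Guarantee

**Theorem 1 (Upper bounds).** *Suppose Assumption 1 holds.*

*(a) With a suitable $\varepsilon$ and any sufficiently small $\delta>0$, Algorithm 1 with corrugated exploration satisfies*

$$\operatorname{Reg}(T)\le C\Big[(U^2\Gamma^2n)^{1/5}\,T^{4/5}+n^{1/3}\,T^{2/3}\Big].$$

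*(b) Algorithm 1 with linear exploration satisfies $\operatorname{Reg}(T)=\tilde O\big(T^{(d+3)/(d+5)}\big)$.*

**Theorem 2 (Lower bounds).** *Fix $\eta\in(0,\frac12)$. There is a family of populations satisfying Assumption 1 with $(\Gamma,U,Q)=(8,1,1)$ that has the following properties. In every member, $x$ is uniform on $\mathbb B(1)$, $\mathbb P(y\ne\operatorname{sgn}(x_1)\mid x)=\eta$, and some halfspace minimizes $\operatorname{Err}$ among all classifiers. All members share the same law of $(x,\gamma)$. Moreover, for every $T$:*

*(a) Every linear policy has, on some member,*

$$\operatorname{Reg}(T)\ge\frac{\eta}{10^4d^4}\,T^{(d+3)/(d+5)}.$$

*(b) Every policy has, on some member, $\operatorname{Reg}(T)\ge c_d\,\eta\,T^{(d_*+3)/(d_*+5)}$. For $d=5$, this bound is divided by $(\ln T)^{1/5}$.*

**Corollary 1.** *Fix $d\ge2$, $\Gamma\ge8$, $U\ge1$ and $Q\le1$. The minimax regret under Assumption 1 is $\tilde\Theta(T^{(d+3)/(d+5)})$ over linear policies and $\tilde\Theta(T^{\min\{(d+3)/(d+5),\,4/5\}})$ over all policies.*

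Theorems 1(a) and 2(a) are explicit in $d$. For $(\Gamma,U,Q)=(8,1,1)$, every linear policy has worst-case average regret $\Omega(d^{-4})$ at all horizons $T\le2^d$. Corrugated exploration has average regret $O((d\ln T/T)^{1/5})$, which falls below that level after polynomially many cycles.

The lower bounds hide an advantage of size $h$ at a random halfspace, through a label bias that oscillates in $\langle w,x\rangle+\gamma$. Agents who pool at one report lie on segments, and the oscillation cancels along a segment except in two cases. The segment may be nearly parallel to $w$, which yields information of order $h^{(d+5)/2}$ per cycle. Or it may end inside the oscillation, which yields order $h^5$ and requires a nonlinear classifier. The two quantities cross at $d=5$. All proofs are in Appendix A.

## 5 Concluding Remarks

With private costs and partial feedback, $\sqrt T$ regret is impossible, even under random classification noise. The rate that remains possible depends on what the principal may announce. In high dimension she needs nonlinear classifiers to learn a linear one quickly, although the nonlinearity can be arbitrarily small.

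The results have several limitations. The algorithms enumerate $\Theta$, so their running time is exponential in $d$. They rely on exact best responses under a Euclidean cost. The rates are tight in $T$, but we have not matched their dependence on $d$. Finally, the lower bounds use dependence between cost and label given the features, as in signaling models [Spence, 1973]. We do not determine the rates when such dependence is excluded.

## References

- S. Ahmadi, H. Beyhaghi, A. Blum, K. Naggita. The strategic perceptron. *EC*, 2021.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- M.-F. Balcan, H. Beyhaghi. The active and noise-tolerant strategic perceptron. arXiv:2512.01783, 2025.
- O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Stat.*, 2012.
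- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Mach. Learn.*, 2007.
- Y. Chen, Y. Liu, C. Podimata. Learning strategy-aware linear classifiers. *NeurIPS*, 2020.
- V. Dani, T. Hayes, S. Kakade. The price of bandit information for online optimization. *NIPS*, 2007.
- J. Dong, A. Roth, Z. Schutzman, B. Waggoner, Z. S. Wu. Strategic classification from revealed preferences. *EC*, 2018.
- P. Groeneboom, J. Wellner. *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser, 1992.
- M. Hardt, N. Megiddo, C. Papadimitriou, M. Wootters. Strategic classification. *ITCS*, 2016.
- K. Harris, C. Podimata, Z. S. Wu. Strategic apple tasting. *NeurIPS*, 2023.
- D. Hug, G. Last, W. Weil. A local Steiner-type formula for general closed sets and applications. *Math. Z.*, 2004.
- C. Hutton, A. Melrod, H. Shao. On randomized algorithms in online strategic classification. arXiv:2602.06257, 2026.
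- R. Kleinberg, A. Slivkins, E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.
- M. Kneser. Über den Rand von Parallelkörpern. *Math. Nachr.*, 1951.
- T. Kocák, G. Neu, M. Valko, R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. *NIPS*, 2014.
- A. Krishnamurthy, J. Langford, A. Slivkins, C. Zhang. Contextual bandits with continuous actions: smoothing, zooming, and adapting. *JMLR*, 2020.
- H. Shao, A. Blum, O. Montasser. Strategic classification under unknown personalized manipulation. *NeurIPS*, 2023.
- M. Spence. Job market signaling. *Quart. J. Econ.*, 1973.
- C. Stone. Optimal rates of convergence for nonparametric estimators. *Ann. Statist.*, 1980.
- B. Trachtenberg, N. Rosenfeld. Strategic classification with non-linear classifiers. arXiv:2505.23443, 2025.
- T. Zhao, X. Mao, Y. Liang. Online strategic classification with noise and partial feedback. *NeurIPS*, 2025.

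## A Technical Appendices

### A.1 Technical Lemmas

**Properties of the quantile weights** In the notation of Section 3.3, let

$$\mathcal N(x,s)=\{\theta\in\Theta:|F(x,s)-F_\theta(x)|\le\Lambda_\theta(x)/2\}.$$

**Lemma 3.** *The following hold at every point $(x,s)$.*

*(a) If $\theta\in\mathcal N$, then $\frac12\Lambda_\theta\le\Lambda\le\frac32\Lambda_\theta$.*

*(b) $q(\mathcal N)\le6\Lambda$ and $\sum_{\theta\in\mathcal N}q_\theta\Lambda_\theta^{-2}\le14/\varepsilon$.*

*(c) $0\le W_\theta^\pm\le4\,\mathbb I(\theta\in\mathcal N)/\Lambda_\theta$. Along any line $u\mapsto(r-uw,u)$ with $w\in\mathbb S$, the derivative of $W_\theta^\pm$ is at most $104\,\mathbb I(\theta\in\mathcal N)/(h\Lambda_\theta)$ in absolute value.*

*Proof.* (a) Since $|k'|\le k/h$, we have $|\partial_s\Lambda|\le p=\partial_sF$. Hence $|\Lambda-\Lambda_\theta|\le|F-F_\theta|\le\Lambda_\theta/2$.

(b) Assume $\mathcal N$ is nonempty, and let $s_-$ and $s_+$ be the smallest and largest values of $s_\theta(x)$ over $\mathcal N$. For $t\in[s_-,s_+]$, the Laplace density satisfies

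$$1=\int_{s_-}^{s_+}k(u-t)\,du+hk(s_--t)+hk(s_+-t).$$

Setting $t=s_\theta(x)$ and summing against $q$ gives

$$q(\mathcal N)\le[F(x,s_+)-F(x,s_-)]+hp(x,s_-)+hp(x,s_+).$$

By (a), each of the three terms is at most $2\Lambda$. The second sum is then at most $6\Lambda\cdot\frac94\Lambda^{-2}\le14/\varepsilon$.

(c) The function $K$ is bounded by $4$ and is $16$-Lipschitz. If $\theta\notin\mathcal N$, then $W_\theta^\pm$ vanishes near the point, so let $\theta\in\mathcal N$. Along the line, each of $u-s_i(x)$ and $s_\theta(x)-s_i(x)$ changes at rate at most $2$. Therefore

$$|F'|\le2p\le3\Lambda_\theta/h,\qquad|F_\theta'|,\ |\Lambda_\theta'|\le2p(x,s_\theta(x))\le2\Lambda_\theta/h.$$

The argument of $K$ thus changes at rate at most $(3+2+1)/h$. This gives $|(W_\theta^\pm)'|\le(16\cdot6+4\cdot2)/(h\Lambda_\theta)$. ∎

**Volume along manipulation rays** Let $A$ be closed and nonempty. Almost every $x\notin A$ has a unique nearest point $\pi(x)\in A$, because the Lipschitz function $\operatorname{dist}(\cdot,A)$ is differentiable outside $A$ only at such points. Let $E$ be the Borel set of those $x$ that also satisfy $\|\pi(x)\|\le9$ and $\operatorname{dist}(x,A)\le8$. Write $x=r-sv$ with $r=\pi(x)$, $s=\operatorname{dist}(x,A)$ and $v\in\mathbb S$. We call $z=(r,v)$ the *ray* of $x$.

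**Lemma 4.** *In the coordinates $(z,s)$, Lebesgue measure on $E$ has the form $\nu(dz)\,J_z(s)\,ds$, where $J_z(s)/s^{d-1}$ is nonincreasing on $(0,8)$. If $A$ is a halfspace, we may take $J_z\equiv1$.*

*Proof.* The halfspace case is Fubini's theorem. In general, for $t\in(0,1)$ let $P_t(x)=tx+(1-t)\pi(x)$. This map sends $E$ into $E$ and acts by $(z,s)\mapsto(z,ts)$.

Adding $\|x-\pi(x)\|^2\le\|x-\pi(x')\|^2$ to its symmetric counterpart gives $\langle\pi(x)-\pi(x'),x-x'\rangle\ge0$. Hence $\|P_tx-P_tx'\|\ge t\|x-x'\|$, and $P_t$ multiplies volumes by at least $t^d$.

Disintegrate Lebesgue measure on the bounded set $E$ as $\nu(dz)\mu_z(ds)$. For almost every $z$, we obtain $\mu_z(tI)\ge t^d\mu_z(I)$ for all rational $t$ and all intervals $I\subseteq(0,8]$ with rational endpoints. The inequality extends to all Borel sets $I$. So $\bar\mu(ds)=s^{-d}\mu_z(ds)$ satisfies $\bar\mu(tI)\ge\bar\mu(I)$.

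An atom of $\bar\mu$ at $s$ would force infinite mass on $[s/2,s]$. Thus $\bar\mu$ has no atoms, and for intervals the inequality extends to all real $t\in(0,1)$. In the variable $\ln s$, a distribution function of $\bar\mu$ is then continuous with nonincreasing increments, hence concave. So $\bar\mu(ds)=j(s)\,ds/s$ with $j$ nonincreasing, and $J_z(s)=s^{d-1}j(s)$. ∎

**Random directions**

**Lemma 5.** *Let $w$ be uniform on $\mathbb S$, fix $v\in\mathbb S$, and let $\kappa=1-\langle w,v\rangle$. For $0<t\le\frac12$,*

$$\mathbb E\min\{1,(t/\kappa)^{2d}\}\le2(2t)^{(d-1)/2},\qquad\mathbb E\min\{1,(t/\kappa)^2\}\le5(2t)^{(d_*-1)/2}.$$

*For $d=5$, the factor $5$ is replaced by $1+2\ln\frac1{2t}$.*

*Proof.* For $u\le\frac12$, the cap $\{\kappa\le u\}$ lies in the ball of radius $\sqrt{2u}$ around $(1-u)v$. Surface area is monotone under inclusion of convex bodies, so $\mathbb P(\kappa\le u)\le(2u)^{(d-1)/2}$. This is trivial for $u>\frac12$. For $i\ge1$ it follows that

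$$\mathbb E\min\{1,(t/\kappa)^i\}\le\int_0^1\min\big\{1,\ (2t)^{(d-1)/2}u^{-(d-1)/(2i)}\big\}\,du .$$

If $i=2d$, or if $i=2$ and $d\le4$, integrate the second term over $(0,1)$. If $i=2$ and $d\ge5$, split the integral at $u=(2t)^2$. ∎

### A.2 Proofs for Section 2

**Proof of Lemma 1.** For each unit $w$, we have $\mathbb P(|\langle w,x\rangle|\ge R)\le1/T$. Clipping a threshold to $[-R,R+\Gamma]$ therefore changes the error by at most $1/T$.

Let $\rho=1/(T(1+UR))$. Let $\Theta$ be the product of a $\rho$-net of $\mathbb S$ of size at most $(3/\rho)^d$ and a grid of mesh $1/(UT)$ on $[-R,R+\Gamma]$. Then $\ln|\Theta|\le Cn$.

Outside an event of probability $1/T$, rounding a clipped $\theta$ to $\Theta$ changes the shortfall by at most $R\rho+1/(UT)\le2/(UT)$. Since $\gamma-s_\theta(x)$ has density at most $U$, the decision changes with probability at most $1/T+4/T$. ∎

### A.3 Proofs for Section 3

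**Proof of Proposition 1.** Let $z_{t\theta}=-\alpha\hat\ell_\theta$ in cycle $t$, and let $Z=|\Theta|^{-1}\sum_\theta\prod_t(1+z_{t\theta}+z_{t\theta}^2)$. All real $z$ satisfy $\ln(1+z+z^2)\ge z-z^2\,\mathbb I(z>1)$. For $z\le1$ this is the inequality $e^z\le1+z+z^2$, and for $z>1$ the right side is negative. Hence, for any $\theta^\star\in\Theta$,

$$-\ln|\Theta|+\sum_t\big(z_{t\theta^\star}-z_{t\theta^\star}^2\mathbb I(z_{t\theta^\star}>1)\big)\le\ln Z\le\sum_t\sum_\theta q_{t\theta}(z_{t\theta}+z_{t\theta}^2).$$

The second inequality comes from telescoping the normalizing constants and using $\ln(1+u)\le u$. Divide by $\alpha$, take expectations, and apply (2) and (3) conditionally on the past. Lemma 1 completes the proof. ∎

**Proof of Lemma 2.** The distance $\Delta=\operatorname{dist}(\langle v,x\rangle,\mathcal Z)$ is uniform on $[0,2\sqrt{\delta\Gamma}]$. By a change of variables, $1/f(S)=2\Delta\sqrt{\Gamma/\delta}\le4\Gamma$.

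The two sets in (4) are at distances $s$ and $\sqrt{(s-\delta)^2+\Delta^2}$ from $x$. The first is closer exactly when $S>s$, and then $r=x+sw$. If $S<s$, then $\langle w,r\rangle=c-\delta$. So the left side of (5) equals $-\int_s^{2\Gamma}\phi'(u)\,du=\phi(s)$. ∎

**Proof of Proposition 2.**

*Step 1: size of the estimates.* By Lemmas 2 and 3(c), in every case of Algorithm 2 there is one point $(x',s')$, not depending on $\theta$, such that

$$|\hat\ell_\theta|\le B\,\mathbb I(\theta\in\mathcal N(x',s'))/\Lambda_\theta(x').$$

In case 3 this point is $(r-Sw,S)$, and we use $8\Gamma(104/h+4/\Gamma)\le B$. With $\alpha=\varepsilon^2/B^2$, Lemma 3(b) gives

$$|\hat\ell_\theta|\le B/\varepsilon,\qquad\alpha|\hat\ell_\theta|\le1,\qquad\alpha\sum_\theta q_\theta\hat\ell_\theta^2\le14\varepsilon.\tag{6}$$

*Step 2: an ideal estimate.* Condition on the agent. The shortfall $s=s_j(x)+\xi$ has density $p(x,\cdot)\le1/(2h)$. Define

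$$\ell_\theta^\circ=\mathbb I(s>\gamma)\,W_\theta^-(x,s)+2\,\mathbb I(s\le\gamma,\,y=-1)\,W_\theta^+(x,s).$$

If $s<0$ or $s>\gamma+\delta$, the report is truthful and $\hat\ell_\theta=\ell_\theta^\circ$. If $\delta<s\le\gamma$, apply (5) to the function $\phi_\theta$ built from the point $x+sw$. This function does not depend on the grid, and $\phi_\theta(s)=W_\theta^+(x,s)$. So the mean of $\hat\ell_\theta$ over the grid is $\ell_\theta^\circ$. The remaining values of $s$ have probability at most $\delta/h$. Therefore

$$|\mathbb E\hat\ell_\theta-\mathbb E\ell_\theta^\circ|\le(2B/\varepsilon)(\delta/h)\le\varepsilon.\tag{7}$$

*Step 3: bias of the ideal estimate.* Given the agent, $F(x,s)$ is uniform on $(0,1)$. Let $t=(F(x,\gamma)-F_\theta(x))/\Lambda_\theta(x)$, which has the sign of $\gamma-s_\theta(x)$. Then

$$\mathbb E[\ell_\theta^\circ\mid x,y,\gamma]=\int_{-\infty}^{-t}K+2\,\mathbb I(y=-1)\int_{-\infty}^{t}K .$$

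This lies between $0$ and $\ell(s_\theta(x))\le2$, and it equals $\ell(s_\theta(x))$ unless $\theta\in\mathcal N(x,\gamma)$. Together with (1), (6) and (7), the upper bound proves (2) with $c_0=\mathbb P(y=-1)$.

Condition 2 of Assumption 1 gives $\mathbb E\,p(x,\gamma)\le U$. By Lemma 3(b), $\mathbb E\,q(\mathcal N(x,\gamma))\le6(\varepsilon+hU)=12\varepsilon$. Hence

$$\sum_\theta q_\theta\,\mathbb E[\hat\ell_\theta-\alpha\hat\ell_\theta^2]\ge\sum_\theta q_\theta\operatorname{Err}(H_\theta)+c_0-(24+1+14)\varepsilon .$$

Finally, $A$ and $H_j$ decide differently only if $|\gamma-s_j(x)|\le|\xi|+\delta$. This has probability at most $2U(h+\delta)\le4\varepsilon$, which proves (3). ∎

**Proof of Proposition 3.** Condition on the agent. In all cases $\bar r=x+sw_j$, and the pair $(j,s)$ has density $q_jk_j(x+sw_j)$. Fix $\theta$ with group $\mathcal G$, and put $\omega_j(r)=q_jk_j(r)W_{\theta j}(r)$. Then

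$$\mathbb E[\hat\ell_\theta\mid x,y,\gamma]=\int_{-L}^L(1+\ell(s))\sum_{j\in\mathcal G}\omega_j(x+sw_j)\,ds.\tag{8}$$

For Steps 1–3, fix $|s|\le L$ and set

$$r_0=x+sw_\theta,\qquad G_0=G_\theta(r_0),\qquad\|\Phi\|_0^2=\Phi^\top G_0^{-1}\Phi,\qquad\sigma_\theta=\lambda\|\Phi_\theta\|_0^2\in[0,1].$$

Note that $k_\theta(r_0)=k(s-s_\theta(x))$ and $k\le1/h$. Taking a trace gives

$$\sum_{j\in\mathcal G}q_jk_j(r_0)\|\Phi_j\|_0^2\le D.\tag{9}$$

*Step 1: stability under complex shifts.* For real $u$ and complex $|\zeta|\le\frac14$,

$$\left|\frac{\cosh(u+\zeta)}{\cosh u}-1\right|=|\cosh\zeta-1+\tanh u\,\sinh\zeta|\le e^{1/4}-1<\tfrac13 .$$

Let $r_j(z)=r_0+zs(w_j-w_\theta)$ for $j\in\mathcal G$ and complex $|z|\le2$. For every $i\in\mathcal G$ we have $|\langle w_i,r_j(z)-r_0\rangle|\le2L\cdot h/(8L)=h/4$. Thus

$$\big|k_i(r_j(z))/k_i(r_0)-1\big|\le\tfrac12.\tag{10}$$

It follows that $G_\theta(r_j(z))=G_0^{1/2}(I+\sum_ie_iu_iu_i^\top)G_0^{1/2}$, where $|e_i|\le\frac12$ and the real vectors $u_i$ satisfy $\sum_iu_iu_i^\top\preceq I$. By Cauchy–Schwarz, the perturbation has operator norm at most $\frac12$. So $W_{\theta j}(r_j(z))$ is holomorphic on $|z|\le2$, and

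$$|W_{\theta j}(r_j(z))|\le3k_\theta(r_0)\sqrt{\sigma_\theta/\lambda}\ \|\Phi_j\|_0.\tag{11}$$

*Step 2: the mean.* For every real $r$, the definition of $G_\theta$ gives

$$\sum_{j\in\mathcal G}\omega_j(r)\Phi_j=k_\theta(r)\big(1-\lambda\Phi_\theta^\top G_\theta(r)^{-1}\Phi_\theta\big)\Phi_\theta .$$

In particular, $\sum_j\omega_j(r_0)=(1-\sigma_\theta)k_\theta(r_0)$. Also, for each multi-index $\mathbf a$ with $1\le|\mathbf a|\le m$, the function $r\mapsto\sum_j\omega_j(r)(w_j-w_\theta)^{\mathbf a}$ vanishes identically, and so do its derivatives.

The $i$-th Taylor coefficient of $\Omega(z)=\sum_j\omega_j(r_j(z))$ at $0$ is

$$s^i\sum_{|\mathbf a|=i}\frac1{\mathbf a!}\sum_j\partial^{\mathbf a}\omega_j(r_0)\,(w_j-w_\theta)^{\mathbf a},$$

which is therefore zero for $1\le i\le m$. By (9)–(11) and Cauchy–Schwarz, $|\Omega(z)|\le5k_\theta(r_0)\sqrt{D/(h\lambda)}$ on $|z|\le2$. Cauchy's estimates now give

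$$|\Omega(1)-(1-\sigma_\theta)k_\theta(r_0)|\le\epsilon_m\,k_\theta(r_0),\qquad\epsilon_m=5\cdot2^{-m}\sqrt{DM}/h=\tilde O(1/T).\tag{12}$$

Since $r_j(1)=x+sw_j$, the value $\Omega(1)$ is the inner sum in (8).

*Step 3: the second moment.* Again by (9)–(11),

$$\sum_{j\in\mathcal G}q_jk_j(r_j(1))\,W_{\theta j}(r_j(1))^2\le\frac{14D}{h\lambda}\,\sigma_\theta\,k_\theta(r_0).\tag{13}$$

Now let $s$ vary, and define

$$I_\theta=\int_{-L}^L(1+\ell(s))\,k(s-s_\theta(x))\,ds,\qquad I_\theta'=\int_{-L}^L(1+\ell(s))\,\sigma_\theta(s)\,k(s-s_\theta(x))\,ds .$$

Since $1\le1+\ell\le3$ and $\alpha=h\lambda/(42D)$, equations (8), (12) and (13) yield

$$|\mathbb E\hat\ell_\theta-\mathbb E(I_\theta-I_\theta')|\le3\epsilon_m,\qquad\alpha\,\mathbb E\hat\ell_\theta^2\le\mathbb EI_\theta'.\tag{14}$$

*Step 4: the average shrinkage.* Fix $s$, a group $\mathcal G$ and $i\in\mathcal G$. Put $r_*=x+sw_i$ and $\Sigma=\sum_{j\in\mathcal G}q_jk_j(r_*)\Phi_j\Phi_j^\top$. By (10), with $r_*$ as the base point, each $\theta\in\mathcal G$ satisfies

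$$G_\theta(x+sw_\theta)\succeq\tfrac12\Sigma,\qquad k_\theta(x+sw_\theta)\le\tfrac32k_\theta(r_*).$$

Taking a trace gives $\sum_{\theta\in\mathcal G}q_\theta\sigma_\theta(s)k(s-s_\theta(x))\le3\lambda D$. Summing over groups and integrating in $s$,

$$\sum_\theta q_\theta I_\theta'\le18LMD\lambda=18LDh.\tag{15}$$

*Step 5: conclusion.* We have $\mathbb P(|\xi|>t)\le2e^{-t/h}$. So $\mathbb E|\xi|\le2h$ and $\mathbb P(|s_\theta(x)+\xi|>L)\le3/T$. Adding $\xi$ to a threshold changes the decision with probability at most $4Uh$. With $c_0=1+\mathbb P(y=-1)$, it follows that

$$|\mathbb EI_\theta-\operatorname{Err}(H_\theta)-c_0|\le4Uh+9/T,\qquad\mathbb E\operatorname{Err}(A)\le\sum_\theta q_\theta\operatorname{Err}(H_\theta)+4Uh .$$

By (14), the left side of (2) is at most $\mathbb EI_\theta+3\epsilon_m$. By (14) and (15), the left side of (3) is at least $\sum_\theta q_\theta\mathbb EI_\theta-36LDh-3\epsilon_m$. Both conditions therefore hold with $\beta=36LDh+8Uh+9/T+3\epsilon_m=\tilde O(h)$. ∎

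### A.4 Proofs for Section 4

**Proof of Theorem 1.** (a) Propositions 1 and 2 give

$$\operatorname{Reg}(T)\le C\big(\varepsilon T+n\varepsilon^{-2}+U^2\Gamma^2n\,\varepsilon^{-4}\big).$$

Take $\varepsilon=\max\{(n/T)^{1/3},(U^2\Gamma^2n/T)^{1/5}\}$. If this exceeds $1$, the claim follows from $\operatorname{Reg}(T)\le T$.

(b) Propositions 1 and 3 give $\operatorname{Reg}(T)=\tilde O(Mh^{-2}+hT)=\tilde O(h^{-(d+3)/2}+hT)$, and $h=T^{-2/(d+5)}$. ∎

**Proof of Theorem 2.** Put $a=2d+2\le3d$ and $\tau=1/(6d)$. The family is indexed by $h\in(0,1/(4a)]$ and $\theta=(w,b)\in\mathbb S\times[3,4]$. We choose $h$ at the end. We write $\operatorname{avg}$ for the average over uniformly distributed $\theta$.

*Step 1: two auxiliary functions.* Let

$$\psi(t)=\binom{2d}{d}^{-1}\sum_{i=-d}^d(-1)^i\binom{2d}{d+i}(1-|t-i|)_+ .$$

This function is $2$-Lipschitz and supported in $[-a/2,a/2]$, with $|\psi|\le\psi(0)=1$. It is a finite difference of order $2d$, so it is orthogonal to polynomials of degree below $2d$. Hence, for $0\le i\le d$, its $i$-fold antiderivative $\psi_i$ is also supported in $[-a/2,a/2]$, and $|\psi_i|\le a^i$.

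Let $\chi$ be the indicator of $\mathbb B(1-2\tau)$ convolved $d$ times with the probability density proportional to $(1-d\|x\|/\tau)_+$. The gradient of that density has $L^1$ norm $d(d+1)/\tau\le9d^3$. So directional derivatives of $\chi$ of order $i\le d$ are bounded by $(9d^3)^i$. Also $0\le\chi\le1$, with $\chi=1$ on $\mathbb B(1-3\tau)$ and $\chi=0$ outside $\mathbb B(1-\tau)$. For $x$ uniform on $\mathbb B(1)$, we get $\mathbb E\chi(x)\ge(1-3\tau)^d\ge\frac12$.

*Step 2: the populations.* Define

$$g_\theta(x,s)=\frac h4\,\chi(x)\,\psi\Big(\frac{s-s_\theta(x)}h\Big).$$

On $\mathbb B(1)$ we have $s_\theta(x)\in[2,5]$, so $g_\theta$ vanishes unless $s\in(\frac32,6)$. Moreover, $|\partial_sg_\theta|\le\frac12$.

Draw $x$ uniformly from $\mathbb B(1)$, and independently draw one of two types.

- With probability $1-2\eta$ the agent is *clean*. Then $y=\operatorname{sgn}(x_1)$, and $\gamma$ is uniform on $(7,8)$ if $y=1$ and on $(0,1)$ otherwise.
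- With probability $2\eta$ he is *noisy*. Then $\gamma$ is uniform on $(0,8)$, and $\mathbb E[y\mid x,\gamma]=-\partial_sg_\theta(x,\gamma)$.

The *null* population is defined in the same way with $g=0$.

The law of $(x,\gamma)$ does not depend on $(h,\theta)$. Given $x$, the density of $\gamma$ is at most $1$, so Assumption 1 holds with $(8,1,1)$. Since $\int_0^8\partial_sg_\theta\,ds=0$, a noisy label is uniform given $x$. Hence $\mathbb P(y\ne\operatorname{sgn}(x_1)\mid x)=\eta$.

*Step 3: regret.* Let $u(x)=\operatorname{dist}(x,A)$. Then $\operatorname{Err}(A)=\mathbb P(y=1)-\mathbb E[y\,\mathbb I(\gamma\ge u(x))]$. Noisy agents contribute $\frac\eta4\mathbb E\,g_\theta(x,u(x))$ to the last expectation. The halfspace $H_\theta$ classifies every clean agent correctly. So in population $\theta$,

$$\operatorname{Err}(A)-\operatorname{Err}(H_\theta)\ge\frac{\eta h}{16}\,\mathbb E\Big[\chi(x)\Big(1-\psi\Big(\frac{u(x)-s_\theta(x)}h\Big)\Big)\Big]\ge\frac{\eta h}{16}\,\rho_\theta(A),$$

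where

$$\rho_\theta(A)=\mathbb E\big[\chi(x)\,\mathbb I(|u(x)-s_\theta(x)|>ah/2)\big]\in[0,1].$$

In particular, $H_\theta$ is optimal among all classifiers. Averaging over $b$ shows that every fixed $A$ satisfies

$$\operatorname{avg}\rho_\theta(A)\ge\tfrac12(1-ah)\ge\tfrac38.\tag{16}$$

*Step 4: reduction to one cycle.* We give the principal additional information, which can only help her. She sees the agent's type and, in addition:

- $(x,y,\gamma)$ for a clean agent;
- $x$ for a rejected noisy agent;
- $(x,y)$ for a noisy agent with $x\in A$;
- the ray $z=(r,v)$ and the label $y$ for a noisy agent who moves.

Except for the label in the last case, this observation has the same law under $\theta$ as under the null. Given $z$, that label has mean zero under the null. By Lemma 4, its mean under $\theta$ is

$$Y_\theta(z)=\frac1{Z_z}\int_0^8g_\theta(r-sv,s)\,J_z(s)\,ds,\qquad Z_z=\int_0^8(8-s)\,\mathbb I(\|r-sv\|\le1)\,J_z(s)\,ds.\tag{17}$$

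Here $Z_z>0$ for almost every observed ray. Since $|Y_\theta|\le\frac12$, the label contributes Kullback–Leibler divergence $-\frac12\ln(1-Y_\theta^2)\le Y_\theta^2$.

Suppose that, for every classifier the policy may announce and almost every observed ray,

$$\operatorname{avg}Y_\theta(z)^2\le\frac1{32T}.\tag{18}$$

Let $\mathbb P_0$ and $\mathbb P_\theta$ be the laws of the whole interaction. The chain rule gives $\operatorname{avg}\operatorname{KL}(\mathbb P_0\|\mathbb P_\theta)\le\frac1{32}$, because its expectations are taken under $\mathbb P_0$, which does not depend on $\theta$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\frac18$. Apply this to $T^{-1}\sum_t\rho_\theta(A_t)\in[0,1]$, and use (16) under $\mathbb P_0$. We obtain

$$\operatorname{avg}\operatorname{Reg}(T)\ge\frac{\eta hT}{16}\Big(\frac38-\frac18\Big)=\frac{\eta hT}{64}.\tag{19}$$

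It remains to choose $h$ so that (18) holds.

*Step 5: cancellation along a ray.* Fix $z=(r,v)$. Let $s_0$ be the smallest $s\in[\frac32,6]$ with $\|r-sv\|\le1-\tau$. If there is none, then $Y_\theta(z)=0$ for all $\theta$. Otherwise $r-sv\in\mathbb B(1)$ for $s\in[s_0-\tau,s_0]$, so

$$Z_z\ge2\int_{s_0-\tau}^{s_0}J_z(s)\,ds.\tag{20}$$

Let $V$ be any compactly supported function that equals $\chi(r-sv)J_z(s)/Z_z$ on $[\frac32,6]$ and vanishes wherever $\chi(r-sv)$ does. Put $\kappa=1-\langle w,v\rangle$. For $b\in[3,4]$, equation (17) becomes

$$Y_\theta(z)=\frac h4\int_{\mathbb R}\psi\Big(\frac{\kappa s+\langle w,r\rangle-b}h\Big)V(s)\,ds .$$

Suppose the $i$-th distributional derivative of $V$ is a finite measure, with total variation $\|V^{(i)}\|$, where $0\le i\le d$. Integrating by parts $i$ times replaces $\psi$ by $\pm(h/\kappa)^i\psi_i$ and $V$ by $V^{(i)}$. For every $t$, we have $\int\psi_i((t-b)/h)^2\,db\le ha^{2i+1}$. Minkowski's integral inequality therefore gives

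$$\int_3^4Y_{(w,b)}(z)^2\,db\le ah^3\Big(\frac{ah}\kappa\Big)^{2i}\|V^{(i)}\|^2.\tag{21}$$

*Step 6: linear policies.* Here $J_z\equiv1$, so $Z_z\ge2\tau$. Take $V(s)=\chi(r-sv)/Z_z$ on all of $\mathbb R$. Its support has length at most $2$, so $\|V^{(i)}\|\le(9d^3)^i/\tau$. Set

$$h=\frac{(32T)^{-2/(d+5)}}{54d^4},$$

which satisfies $ah\le\frac14$ and $27d^4h\le\frac12$. Using (21) with $i=0$ and $i=d$, and then Lemma 5,

$$\operatorname{avg}Y_\theta(z)^2\le108d^3h^3\,\mathbb E\min\Big\{1,\Big(\frac{27d^4h}\kappa\Big)^{2d}\Big\}\le216d^3h^3(54d^4h)^{(d-1)/2}\le(54d^4h)^{(d+5)/2}.$$

The right side equals $1/(32T)$, so (18) holds. Part (a) follows from (19), since $64\cdot54\cdot32^{2/7}<10^4$.

*Step 7: arbitrary policies.* By Lemma 4, $J_z(s)=s^{d-1}j(s)$ with $j$ nonincreasing. Since $s_0-\tau\ge1$, inequality (20) gives $Z_z\ge2\tau j(s_0)$. Take

$$V(s)=\chi(r-sv)\,s^{d-1}\cdot\frac{j(s)}{Z_z}\,\mathbb I(s_0\le s\le6).$$

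On $[s_0,6]$, the factor $\chi(r-sv)s^{d-1}$ is bounded and Lipschitz with constants depending only on $d$. The remaining factor is bounded by $1/(2\tau)$ and has total variation at most $1/\tau$. So $\|V\|$ and $\|V'\|$ are at most $C_d$, uniformly over $A$ and $z$.

Using (21) with $i=0$ and $i=1$, and then Lemma 5,

$$\operatorname{avg}Y_\theta(z)^2\le C_d\,h^3\,\mathbb E\min\{1,(h/\kappa)^2\}\le C_d'\,h^{(d_*+5)/2},$$

with an extra factor $\ln(1/h)$ when $d=5$. For a small enough $c_d$, condition (18) thus holds with $h=c_dT^{-2/(d_*+5)}$ if $d\ne5$, and with $h=c_5(T\ln T)^{-1/5}$ if $d=5$. Part (b) follows from (19). ∎

**Proof of Corollary 1.** The populations of Theorem 2 satisfy Assumption 1 for all $\Gamma\ge8$, $U\ge1$ and $Q\le1$. Take $\eta=\frac14$. For linear policies, combine Theorems 1(b) and 2(a). For all policies, combine Theorem 2(b) with Theorem 1(b) when $d\le5$, and with Theorem 1(a) when $d\ge6$. ∎
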